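# Optimal Gradient Complexity for Robust Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) reads one sample per step. Gradient methods that tolerate an $\epsilon$-fraction of adversarial samples with optimal error read at least about $d/\epsilon$ samples per step, so their cost is the product of the sample size and the number of iterations. We show that this product can be replaced by a sum. For every accuracy down to the statistical limit, our algorithm uses as many gradient evaluations as optimal SGD needs on *clean* data, up to logarithmic factors. It spends $\tilde O(d)$ time per evaluation, uses $\tilde O(d)$ memory, and assumes no regularity of individual losses. In high dimension, this determines the gradient complexity of robust stochastic convex optimization up to logarithmic factors. The algorithm draws a random batch size at every step, and we prove that gradient estimators with uniformly small batches cannot have the required bias. As an application, we solve robust linear regression with condition number $\kappa\lesssim1/\epsilon$ to prediction error $O(\sqrt{\kappa\epsilon})$, using $\tilde O(d/\epsilon)$ samples and nearly linear time.

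## 1 Introduction

SGD is the default training method because each step is cheap and little has to be stored. It is also fragile, since a single poisoned sample can ruin its output. A defense is most useful if it keeps the low cost of the method it protects.

Efficient mean estimators with dimension-free error under adversarial corruption were found in [7, 18] and later brought to nearly linear time [6, 12]. Two frameworks carry them over to optimization. Robust gradient descent [22] calls such an estimator at every iterate, and SEVER [8] reruns a base learner after every round of outlier removal. Gao, Lowy, Zhou and Wright [14] determined the *statistical* rate of robust stochastic convex optimization (SCO). Their idea is to estimate gradients only on a fixed net of the domain, which makes $n=\tilde O(d/\epsilon)$ samples sufficient. Their algorithm processes all $n$ samples in each iteration.

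Work on the *computational* cost has shortened the estimator or the outer loop. For regression with condition number $\kappa$, Cherapanamjeri et al. [3] obtained time $\tilde O(nd\kappa\epsilon^{-6})$. Jambulapati, Li, Schramm and Tian [17] improved this to $\tilde O(nd\sqrt\kappa)$ and extended it to smooth generalized linear models. Diakonikolas, Kane, Pensia and Pittas [11] reduced the memory to $\tilde O(d)$, at the price of $\tilde O(d^2/\epsilon)$ samples per gradient estimate. These methods still pay for a full robust estimate at every iterate. *To our knowledge, it has remained open whether optimal robustness is compatible with the cost of SGD.*

We show that it is, up to logarithmic factors.

### 1.1 Problem Setup and Motivation

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_{\mathcal W}$ for projection onto $\mathcal W$. The letters $c,C$ denote absolute constants that may change between lines, while $C_0,C_1,C_2\ge1$ are fixed. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and in the inverse failure probability $1/\tau$, where $\tau<1/2$.

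Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. Let $p^*$ be a distribution over losses $f:\mathcal W\to\mathbb R$. The population risk $\bar f=\mathbb E f$ has minimizer $w^*$ and minimum $\bar f^*$. Put $g(w)=\mathbb E\nabla f(w)$, where at a kink $\nabla f$ is a fixed measurable choice of subgradient.

**Definition 1 ($\epsilon$-contamination).** An adversary inspects $n$ independent draws from $p^*$ and replaces at most $\epsilon n$ of them arbitrarily. The algorithm receives the result $f_1,\dots,f_n$.

A *gradient evaluation* returns $\nabla f_i(w)$ for one pair $(i,w)$. The data are read-only. Time counts arithmetic operations and random draws, and memory counts real numbers.

**Assumption 2.** For all $u,w\in\mathcal W$,
$$0\le \bar f(u)-\bar f(w)-\langle g(w),u-w\rangle\le \tfrac{\bar\beta}{2}\|u-w\|^2+\bar L\|u-w\|.$$

This covers convex risks that are $\bar\beta$-smooth, convex risks that are $\bar L/2$-Lipschitz, and their sums. It places no condition on individual losses.

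**Assumption 3.** For all $w\in\mathcal W$, the covariance $\Sigma_w$ of $\nabla f(w)$ satisfies $\Sigma_w\preceq\sigma^2I$ and $\operatorname{tr}\Sigma_w\le\Phi^2$, where $0<\sigma\le\Phi$.

The trace bound adds no restriction, since $\Phi=\sigma\sqrt d$ is always valid.

On clean data, accelerated SGD [19] reaches expected excess risk $\Delta$ with $O(N(\Delta))$ evaluations, where
$$N(\Delta)=1+\sqrt{\frac{\bar\beta D^2}{\Delta}}+\frac{\bar L^2D^2}{\Delta^2}+\frac{\Phi^2D^2}{\Delta^2}.$$
Under contamination, the smallest achievable excess risk is of order $\sigma D\sqrt\epsilon$ [14]. At this accuracy, with $\Phi=\sigma\sqrt d$, the last term is the sample size $d/\epsilon$. The two terms before it are the iteration count of a method with exact gradients. Thus SGD adds the two quantities that robust gradient descent multiplies. We ask:

> Can every achievable excess risk $\Delta$ be reached from contaminated data with $\tilde O(N(\Delta))$ gradient evaluations?

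### 1.2 Our Contributions

1. **Optimal gradient complexity (Section 3).** The answer is yes for all $\Delta\ge C\sigma D\sqrt\epsilon$, given $n=\tilde\Omega(d/\epsilon)$ samples. Time and memory also match SGD up to logarithmic factors.
2. **Occasional large batches are necessary (Section 2).** A gradient estimator that always reads at most $q$ samples has worst-case bias $\Omega(\sigma\min\{1,\epsilon\sqrt d/q^2\})$.
3. **Strongly convex risks (Section 3.2).** We again match the clean complexity. For generalized linear models, this removes the factor $\sqrt\kappa$ from the running time in [17].
4. **Linear regression (Section 4).** We obtain prediction error $O(\sqrt{\kappa\epsilon})$ from $\tilde O(d/\epsilon)$ samples in time $\tilde O(d^2/\epsilon)$, under a fourth-moment condition. The best earlier nearly linear time result for this error, by Adil, Błasiok, Chen and Sridharan [1], uses $\tilde O(d/\epsilon^4)$ samples and Gaussian covariates.

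| Setting | Earlier work | This paper |
|---|---|---|
| Smooth risk, $T_0=\bar\beta D/(\sigma\sqrt\epsilon)$ | $nT_0$ [14] | $n+\sqrt{T_0}$ |
| Nonsmooth risk, $\mathbb E\nabla f\nabla f^\top\preceq\sigma^2I$ | $n/\epsilon$ or more [14] | $n$ |
| Regularized smooth generalized linear model | $n\sqrt\kappa$ [17] | $n$ |
| Regression with error $O(\sqrt{\kappa\epsilon})$ | reads $n/\epsilon^3$ samples [1] | $n$ |

*Table 1. Gradient evaluations needed for the same error, with $n=d/\epsilon$ and logarithmic factors omitted.*

We use the multilevel Monte Carlo estimator of [15, 23], which has been used to reduce gradient bias in [2] and elsewhere. The closest use is by Dorfman, Yehya and Levy [13], in Byzantine learning. There every worker is queried in every round, and a level specifies how many fresh, clean samples each honest worker averages. Our model has no source of clean samples. A level here specifies how many possibly corrupted data points are read at all.

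## 2 Revisiting Robust Gradient Descent

The corrupted samples may depend on all the clean ones, and therefore so may the iterates. Splitting the sample does not restore independence. Gao et al. [14] handle this with *dense good sets*. They move every query to a fixed net and require a well-behaved subset of the samples at each net point. The subset may differ from point to point.

We restate this property in a form suited to subsampling. Let $Q_w$ be the law of $\nabla f_i(w)$ for a uniformly random $i\in[n]$. One draw from $Q_w$ costs one gradient evaluation.

**Definition 4 (Good distribution).** A distribution $Q$ on $\mathbb R^d$ is $(\epsilon,\sigma,\Phi)$-*good around* $\mu$ if $Q=(1-\epsilon)G+\epsilon B$ for distributions $G,B$ with
$$\mathbb E_G(x-\mu)(x-\mu)^\top\preceq\sigma^2I,\qquad \mathbb E_G\|x-\mu\|^2\le\Phi^2,\qquad \|\mathbb E_Gx-\mu\|\le\sigma\sqrt\epsilon .$$

Goodness is preserved when any of the three parameters increases.

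**Lemma 5.** Fix a point $w$ at which the bounds of Assumption 3 hold. Let $\epsilon\le1/C$ and $n\ge C(d\log(2d)+\log(1/\tau))/\epsilon$. With probability at least $1-\tau$, whatever the adversary does, $Q_w$ is $(4\epsilon,C_0\sigma,C_0\Phi)$-good around $g(w)$.

The term $\log(1/\tau)$ is additive, so a union bound over $e^{\tilde O(d)}$ net points is affordable. After that we can condition on the data. Each net point then offers an unlimited supply of independent draws from a good distribution, however the algorithm arrived there.

It is tempting to aggregate a few such draws per step, for example by clipping or by a geometric median. No rule of this kind has small enough bias.

**Proposition 6.** Let $\epsilon\le1/2$ and $d\ge3/\epsilon$. Suppose a randomized estimator $\hat\mu$ uses at most $q$ independent draws from $Q$. Suppose also that $\|\mathbb E\hat\mu-\mathbb E_Gx\|\le\gamma$ whenever $Q=(1-\epsilon)G+\epsilon B$ and $\mathbb E_Gxx^\top\preceq\sigma^2I$. Then
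$$\gamma\ge\sigma\min\Big\{\frac14,\ \frac{\epsilon\sqrt d}{35q^2}\Big\}.$$

For small $\epsilon$, bias $O(\sigma\sqrt\epsilon)$ therefore requires $q=\Omega((\epsilon d)^{1/4})$. This restricts the largest batch but leaves the *average* batch free. The next section uses that freedom.

## 3 Optimal Gradient Complexity for Robust SCO

We need a robust estimator whose cost is set by the requested accuracy, even when that cost is far below $d$.

**Lemma 7.** Let $\epsilon\le1/100$, $\sigma\le\Phi$ and $\sigma\sqrt\epsilon\le\delta\le\Phi/10$. There is a procedure $\mathrm{Filter}(Q,\delta)$ that, given $\epsilon,\Phi,\tau$, has the following properties, with $P=\operatorname{polylog}(d\Phi/(\delta\tau))$.

- It uses at most $P\Phi^2/\delta^2$ independent draws from $Q$, time $Pd\Phi^2/\delta^2$, and memory $Pd$.
- If $Q$ is $(\epsilon,\sigma,\Phi)$-good around $\mu$, its output is within $C_1\delta$ of $\mu$ with probability at least $1-\tau$.

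The estimator of Depersin and Lecué [6] has this trade-off between cost and accuracy, but it stores its batch. Appendix D proves Lemma 7 by adapting the streaming filter of [11].

Our algorithm is the accelerated stochastic method of Lan [19] with two changes. Queries are moved to a net, as in [14], and the gradient is a randomly truncated telescoping sum of robust estimates. For a large constant $C_2$, set
$$\delta=\min\Big\{\frac{\Delta}{8C_1D},\frac\Phi{10}\Big\},\qquad J=\Big\lfloor\log_2\frac{\Phi^2}{100\delta^2}\Big\rfloor,\qquad \delta_j=2^{(J-j)/2}\delta,$$
$$T=\Big\lceil C_2\Big(\sqrt{\frac{\bar\beta D^2}{\Delta}}+\frac{\bar L^2D^2}{\Delta^2}+\frac{(J+1)\Phi^2}{\delta^2}\log\frac3\tau\Big)\Big\rceil,$$
$$V=\bar L^2+(J+1)\Phi^2,\qquad \lambda=8\bar\beta+T^{3/2}\sqrt V/D .$$

> **Algorithm 1: Net-based Multilevel Robust SGD**
>
> **Input:** a closed convex set $\mathcal W_0\subseteq\mathcal W$ of diameter at most $D$, a point $w_0\in\mathcal W_0$, parameters $\Delta,\tau,\epsilon,\Phi$, a weight $A_0\in[0,T^2]$, and a map $\operatorname{snap}$ onto a net of $\mathcal W$.
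>
> Set $y_0=z_0=w_0$. For $t=1,\dots,T$:
>
> 1. Set $A_t=A_{t-1}+t$, $\;x_t=(A_{t-1}y_{t-1}+tz_{t-1})/A_t$, and $x_t'=\operatorname{snap}(x_t)$.
> 2. Draw $\ell_t\in\{0,\dots,J\}$ with $\Pr(\ell_t\ge j)=2^{-j}$ for $0\le j\le J$.
> 3. For $j=0,\dots,\ell_t$, compute $m_j=\mathrm{Filter}(Q_{x_t'},\delta_j)$ with failure probability $\tau/(3T(J+1))$.
> 4. Set $\tilde g_t=m_0+\sum_{j=1}^{\ell_t}2^j(m_j-m_{j-1})$.
> 5. Set $z_t=\Pi_{\mathcal W_0}(z_{t-1}-t\tilde g_t/\lambda)$ and $y_t=(A_{t-1}y_{t-1}+tz_t)/A_t$.
>
> **Output:** $y_T$.

Unless stated otherwise, $\mathcal W_0=\mathcal W$ and $A_0=0$.

**Efficient implementation.** We use an implicit grid, following [14]. Given $\xi\le D$, the map $\operatorname{snap}$ rounds each coordinate to a multiple of $\xi/\sqrt d$ and projects onto $\mathcal W$. Projection is nonexpansive, so $\|\operatorname{snap}(x)-x\|\le\xi$ for $x\in\mathcal W$. The net $\mathcal C=\operatorname{snap}(\mathcal W)$ does not depend on the data, and
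$$|\mathcal C|\le(4\sqrt d\,D/\xi)^d.\tag{1}$$

**Theorem 8.** Suppose Assumptions 2 and 3 hold. Let $0<\epsilon\le1/C$, $\Delta\ge C\sigma D\sqrt\epsilon$, $N=N(\Delta)$, and
$$n\ge C\,\frac{d\log(2dN)+\log(1/\tau)}{\epsilon}.$$
With suitable inputs and probability at least $1-\tau$, Algorithm 1 returns $\hat w$ with $\bar f(\hat w)-\bar f^*\le\Delta$ and, up to factors $\operatorname{polylog}(dN/\tau)$, uses

- $N$ gradient evaluations and $N$ projections,
- $Nd$ further operations, and
- memory $d$.

**Remark 9.** An $\epsilon$-contaminated sample is also $\bar\epsilon$-contaminated for any $\bar\epsilon\ge\epsilon$. Take $\bar\epsilon=\epsilon+\tilde\Theta(d/n)$, assumed to be at most $1/C$. This gives the minimax excess risk $\tilde O(\sigma D(\sqrt\epsilon+\sqrt{d/n}))$ of [14], and the last term of $N$ is at most $n$ when $\Phi\le\sigma\sqrt d$.

If $\mathbb E\nabla f\nabla f^\top\preceq\sigma^2I$, then $\|g\|\le\sigma$, and we may take $\bar\beta=0$ and $\bar L=2\sigma$. The minimax risk is then reached with $\tilde O(1)$ evaluations per sample.

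The bound $N$ is needed even when nothing is corrupted.

**Theorem 10.** Suppose $N(\Delta)\ge C$ and $d\ge\max\{\Phi^2/\sigma^2,N(\Delta)^C\}$. Consider a randomized algorithm that has excess risk at most $\Delta$ with probability $0.9$ on every clean instance satisfying Assumptions 2 and 3. Whatever the value of $n$, it needs $\Omega(N(\Delta))$ gradient evaluations.

This lower bound is classical. Appendix A checks that it holds under the covariance constraint.

### 3.1 Proof Sketch of Theorem 8

Lemma 5 makes $Q_w$ good at every net point, so each $m_j$ has error $O(\Phi2^{-j/2})$. Averaging over $\ell_t$ telescopes $\tilde g_t$ to the most accurate estimate $m_J$. Its error is $O(\delta)$.

Level $j$ is reached with probability $2^{-j}$. It costs $\tilde O(2^j)$ evaluations and contributes a term of squared norm $O(2^j\Phi^2)$. Hence $\tilde g_t$ has expected cost $\tilde O(1)$ and variance $\tilde O(\Phi^2)$, as one clean stochastic gradient does.

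On a bounded domain, a bias of $O(\delta)$ adds only $O(\delta D)$ to the error of an accelerated method, as observed in [5]. Appendix B gives the full proof.

### 3.2 Handling Strongly Convex Risks

Here we assume access to projections onto intersections of $\mathcal W$ with balls.

**Theorem 11.** Suppose Assumptions 2 and 3 hold, and $\bar f(w)-\bar f^*\ge\frac\alpha2\|w-w^*\|^2$ on $\mathcal W$. Let $\epsilon\le1/C$, $n=\tilde\Omega(d/\epsilon)$ and $C\sigma^2\epsilon/\alpha\le\Delta\le\alpha D^2/8$. With probability at least $1-\tau$, a restarted version of Algorithm 1 reaches excess risk $\Delta$ with
$$\tilde O\Big(1+\sqrt{\bar\beta/\alpha}+\frac{\bar L^2+\Phi^2}{\alpha\Delta}\Big)$$
gradient evaluations and projections, $\tilde O(d)$ times as many operations, and $\tilde O(d)$ memory.

**Corollary 12.** Let $f(w)=\varphi(\langle w,X\rangle,Y)+\frac\alpha2\|w\|^2$, where $\varphi$ is convex and $1$-Lipschitz in its first argument, with a subgradient computable in constant time. Suppose $\mathbb EXX^\top\preceq\beta I$ and $\epsilon\le1/C$. From $n=\tilde O(d/\epsilon)$ contaminated samples, one can find $\hat w$ with $\|\hat w-w^*\|=O(\sqrt{\beta\epsilon}/\alpha)$ in time $\tilde O(nd)$, with probability at least $1-\tau$.

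For smooth $\varphi$, Theorem 1 of [17] obtains this error in time $\tilde O(nd\sqrt{\beta/\alpha})$. Corollary 12 covers both logistic regression and support vector machines. Both results are proved in Appendix C.

### 3.3 Handling Streams

Suppose instead that losses arrive independently from a distribution within total variation distance $\epsilon$ of $p^*$. The two distributions share a component of mass $1-\epsilon$. By Cauchy–Schwarz, the mean gradient of that component is within $\sigma\sqrt\epsilon/(1-\epsilon)$ of $g(w)$.

The gradient of the next loss is therefore $(\epsilon,2\sigma,2\Phi)$-good around $g(w)$ at every $w$. The proofs use the data only through independent draws from good distributions. Theorems 8 and 11 thus also give one-pass algorithms that evaluate one gradient per sample.

## 4 Robust Linear Regression in Nearly Linear Time

In least squares, the gradient noise grows with the distance from $w^*$. Bounding it over a Euclidean ball loses a factor $\sqrt\kappa$. We avoid this loss by giving the starting point a large weight $A_0$, which keeps all queries in a sublevel set of the risk. Querying at averaged iterates is the idea behind anytime online-to-batch conversion [4].

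Let $\Sigma=\mathbb EXX^\top$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $w^*$ minimize $\mathbb E(Y-\langle w,X\rangle)^2$ over $\mathbb R^d$, and put $r=Y-\langle w^*,X\rangle$.

**Theorem 13.** Suppose that, for known positive $\alpha,\beta,H,s,\rho_0$ and all $v$,
$$\alpha I\preceq\Sigma\preceq\beta I,\qquad \mathbb E\langle v,X\rangle^4\le H\|v\|_\Sigma^4,\qquad \mathbb E[r^2XX^\top]\preceq s^2\Sigma,\qquad\|w^*\|_\Sigma\le\rho_0 .$$
Let $\kappa=\beta/\alpha$ and assume $H\kappa\epsilon\le c$. There is an algorithm that takes $\tilde O(d/\epsilon)$ contaminated samples and, with probability at least $1-\tau$, returns $\hat w$ with
$$\|\hat w-w^*\|_\Sigma\le Cs\sqrt{\kappa\epsilon}$$
in time $\tilde O(d^2/\epsilon)$ and memory $\tilde O(d)$. The ratio $\rho_0/s$ enters only through logarithms.

With the same sample size, Theorem 3 of [17] has error $O(s\kappa\sqrt\epsilon)$, requires $\kappa^2\epsilon\le c$, and is slower by a factor $\sqrt\kappa$. Theorem 4 of [17] attains our error from $\tilde O(d^2/\epsilon^3+d/\epsilon^4)$ samples. A statistical query lower bound in [1] indicates that efficient algorithms need $\Omega(d^2)$ samples to reach error $o(s\sqrt{\kappa\epsilon})$.

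## 5 Conclusion and Future Work

Above the statistical limit, and given $\tilde\Omega(d/\epsilon)$ samples, contamination changes the high-dimensional gradient complexity of SCO by at most logarithmic factors. Dense good sets turn the corrupted dataset into a reusable source of independent draws, and multilevel estimation makes those draws about as useful as clean ones.

Three questions remain. (1) Our logarithmic factors are large and unoptimized. Is any such overhead necessary? (2) The terms of $N$ involving $\bar\beta$ and $\bar L$ are known to be tight only in high dimension. Do $\tilde O(d/\epsilon)$ evaluations suffice however large these constants are? (3) Can one dispense with knowing $\Phi$, $\bar\beta$ and $\bar L$?

## A Lower Bounds

### A.1 Proof of Proposition 6

We use the polynomial method, in the manner of [21]. Assume $\gamma\le\sigma/4$. Let $k=\lfloor d/2\rfloor$, so that $k\ge d/3\ge1/\epsilon\ge2$. Put $a_j=\sigma\sqrt{k/2}\,e_j$ for $j\in[2k]$, and let $G_S$ be uniform on $\{a_j:j\in S\}$. If $|S|\ge k-1$, then $\mathbb E_{G_S}xx^\top\preceq\sigma^2I$. Write $F(Q)=\mathbb E\hat\mu$ when the draws come from $Q$.

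For $|S|=k$, the mean of $G_S$ has coordinates $\sigma/\sqrt{2k}$ on $S$ and zero elsewhere. Cauchy–Schwarz gives
$$\frac1k\sum_{j\in S}F_j(G_S)\ge\frac{\sigma}{\sqrt{2k}}-\frac\gamma{\sqrt k},\qquad \frac1k\sum_{j\in[2k]\setminus S}F_j(G_S)\le\frac\gamma{\sqrt k}.$$
Choose $S$, then $j\in S$ and $j'\in[2k]\setminus S$, uniformly at random. Let $S'=(S\setminus\{j\})\cup\{j'\}$. Given $S'$, the index $j$ is uniform in $[2k]\setminus S'$. So for some choice,
$$F_j(G_S)-F_j(G_{S'})\ge\frac{\sigma/\sqrt2-2\gamma}{\sqrt k}\ge\frac{\sigma}{5\sqrt k}.$$

For $i\in\{j,j'\}$, let $Q_t^i$ be the mixture of $G_{S\setminus\{j\}}$, with weight $1-t$, and the point mass at $a_i$, with weight $t$. The function $t\mapsto F_j(Q_t^i)$ is a polynomial of degree at most $q$. Its absolute value is at most $\gamma$ on $[0,\epsilon]$, because coordinate $j$ of the mean of $G_{S\setminus\{j\}}$ is zero. By Markov's inequality for polynomials, its derivative on that interval is at most $2q^2\gamma/\epsilon$ in absolute value.

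The two polynomials agree at $t=0$. At $t=1/k\le\epsilon$ they equal $F_j(G_S)$ and $F_j(G_{S'})$. Hence $\sigma/(5\sqrt k)\le4q^2\gamma/(\epsilon k)$, and the claim follows from $k\ge d/3$. ∎

### A.2 Proof of Theorem 10

It suffices to treat the largest term of $N$.

For the terms involving $\bar\beta$ and $\bar L$, let $p^*$ be a point mass, so that evaluations return exact gradients. Randomized first-order methods need $\Omega(\sqrt{\bar\beta D^2/\Delta})$ queries for $\bar\beta$-smooth convex functions, and $\Omega(\bar L^2D^2/\Delta^2)$ queries for $\bar L/2$-Lipschitz convex functions. Both bounds hold on a ball whose dimension is polynomial in the bound [20, 24, 25].

For the last term, let $k=\lfloor\Phi^2/\sigma^2\rfloor$ and work in the first $k$ coordinates. Take $\mathcal W=[-a,a]^k$ with $a=D/(2\sqrt k)$. Let $f(w)=-\langle x,w\rangle$, where $x\sim\mathcal N(\gamma v/\sqrt k,\sigma^2I_k)$, $\gamma=8\Delta/D$, and $v$ is uniform in $\{\pm1\}^k$. Both assumptions hold. The excess risk of $w$ is
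$$\frac\gamma{\sqrt k}\sum_j(a-v_jw_j)\in[0,\gamma D].$$

An algorithm making $q$ evaluations sees at most $q$ independent copies of $x$. By Pinsker's inequality, flipping $v_j$ changes their joint law by at most $\gamma\sqrt q/(\sigma\sqrt k)$ in total variation. This is at most $1/2$ if $q\le\Phi^2D^2/(512\Delta^2)$. In that case $\mathbb E[v_j\hat w_j]\le a/2$, so the expected excess risk is at least $\gamma D/4$. It therefore exceeds $\gamma D/8=\Delta$ with probability at least $1/7$. ∎

## B Proof of Theorem 8

### B.1 Good distributions

We use the following special case of [10, Theorem 1.4]. Let $x_1,\dots,x_n$ be i.i.d. with mean $\mu$ and covariance at most $\sigma^2I$, with $\epsilon,n$ as in Lemma 5. With probability at least $1-\tau/2$, there is $S_1\subseteq[n]$ with $|S_1|\ge(1-\epsilon)n$ such that
$$\sum_{i\in S_1}(x_i-\mu)(x_i-\mu)^\top\preceq Cn\sigma^2I,\qquad\Big\|\sum_{i\in S_1}(x_i-\mu)\Big\|\le Cn\sigma\sqrt\epsilon .$$

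**Proof of Lemma 5.** Apply this to the clean gradients at $w$. The variables $Y_i=\min\{\|x_i-\mu\|^2,\Phi^2/\epsilon\}$ have mean at most $\Phi^2$. By Chernoff's bound, $\sum_iY_i\le2n\Phi^2$ except with probability $e^{-\epsilon n/3}\le\tau/2$. On this event, at most $2\epsilon n$ indices have $Y_i=\Phi^2/\epsilon$.

Remove those indices and the corrupted ones from $S_1$. The remaining set $S$ has at least $(1-4\epsilon)n$ elements. Let $G$ be the empirical distribution of $(x_i)_{i\in S}$. Then $Q_w\ge(1-4\epsilon)G$, and the first two conditions of Definition 4 hold with $C_0\sigma$ and $C_0\Phi$. By Cauchy–Schwarz, removing at most $3\epsilon n$ indices changes the centered sum by at most $\sqrt{3\epsilon n\cdot Cn\sigma^2}$. This gives the third condition. ∎

### B.2 Accelerated descent with rounded queries

Write $e_t=\tilde g_t-g(x_t')$ and $E_t=\bar f(y_t)-\bar f^*$.

**Lemma 14.** Suppose Assumption 2 holds, $w^*\in\mathcal W_0$, and $\|x_i'-x_i\|\le\xi$ for all $i$. Then for every $t\le T$,
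$$A_tE_t\le A_0E_0+\frac{\lambda D^2}2+\sum_{i\le t}i\langle e_i,w^*-z_{i-1}\rangle+\frac1\lambda\sum_{i\le t}i^2(\bar L+\|e_i\|)^2+2T^3(\bar\beta\xi^2+\bar L\xi).\tag{2}$$

**Proof.** Let $s_i=\|z_i-z_{i-1}\|$ and $l_i(u)=\bar f(x_i')+\langle g(x_i'),u-x_i'\rangle$, so that $l_i\le\bar f$ on $\mathcal W$. We have $\|y_i-x_i'\|\le is_i/A_i+\xi$ and $i^2\le2A_i$. Assumption 2 gives
$$A_i\bar f(y_i)\le A_il_i(y_i)+2\bar\beta s_i^2+\bar Lis_i+A_i(\bar\beta\xi^2+\bar L\xi).$$
Since $l_i$ is affine,
$$A_il_i(y_i)=A_{i-1}l_i(y_{i-1})+i\,l_i(z_i)\le A_{i-1}\bar f(y_{i-1})+i\bar f^*+i\langle g(x_i'),z_i-w^*\rangle .$$
Now substitute $g(x_i')=\tilde g_i-e_i$. Optimality of the projection gives
$$i\langle\tilde g_i,z_i-w^*\rangle\le\tfrac\lambda2\big(\|z_{i-1}-w^*\|^2-\|z_i-w^*\|^2-s_i^2\big),$$
and Cauchy–Schwarz gives $\langle e_i,w^*-z_i\rangle\le\langle e_i,w^*-z_{i-1}\rangle+\|e_i\|s_i$.

Because $\lambda\ge8\bar\beta$, the terms containing $s_i$ add up to at most
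$$i(\bar L+\|e_i\|)s_i-\lambda s_i^2/4\le i^2(\bar L+\|e_i\|)^2/\lambda .$$
Sum over $i\le t$ and use $A_i\le2T^2$. ∎

### B.3 One run of the algorithm

**Proposition 15.** Fix the data. Suppose Assumption 2 holds, $w^*\in\mathcal W_0$, $\xi\le D/T^2$, $\epsilon\le1/100$, $\sigma\le\Phi$, and $\Delta\ge8C_1\sigma D\sqrt\epsilon$. Call step $t$ *good* if $Q_{x_t'}$ is $(\epsilon,\sigma,\Phi)$-good around $g(x_t')$. With probability at least $1-\tau$ over the randomness of Algorithm 1, both of the following hold.

(a) Up to factors $\operatorname{polylog}(dT/\tau)$, the run uses $T$ evaluations and projections, $Td$ operations, and memory $d$.

(b) For every $t\le T$ such that steps $1,\dots,t$ are good, $A_tE_t\le A_0E_0+T^2\Delta/2$.

**Proof.** *1. Bound the cost.* The parameters satisfy $\sigma\sqrt\epsilon\le\delta_j\le\Phi/10$ and $\Phi^2/\delta_j^2\le200\cdot2^j$. By Lemma 7, step $t$ uses $\tilde O(2^{\ell_t})$ evaluations.

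The variables $2^{\ell_t}$ are independent, are at most $2^J\le\Phi^2/(100\delta^2)$, and have mean at most $J+1$. By Chernoff's bound,
$$\sum_{t\le T}2^{\ell_t}\le2T(J+1)\tag{3}$$
except with probability $\exp(-T/(3\cdot2^J))\le\tau/3$. This gives (a).

*2. Bound the bias and the noise.* For the analysis, generate all of $m_0,\dots,m_J$ at step $t$ before drawing $\ell_t$. This does not change the law of the iterates. Let $\mathcal H_t$ be the $\sigma$-field generated by the earlier steps and these vectors. Write $e_t=b_t+\zeta_t$, where
$$b_t=m_J-g(x_t'),\qquad\zeta_t=\tilde g_t-m_J .$$
Since $\Pr(\ell_t\ge j)=2^{-j}$, we have $\mathbb E[\zeta_t\mid\mathcal H_t]=0$.

Let $\mathcal E_t\in\mathcal H_t$ be the event that $\|m_j-g(x_t')\|\le C_1\delta_j$ for all $j$. Apply Lemma 7 conditionally on the earlier steps, and take a union bound. Except with probability $\tau/3$, the event $\mathcal E_t$ holds at every good step.

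On $\mathcal E_t$ we have $\|m_j-m_{j-1}\|\le3C_1\delta_02^{-j/2}$ and $\|m_0-m_J\|\le2C_1\delta_0$. Since $\delta_0\le\Phi/10$,
$$\|b_t\|\le C_1\delta,\qquad\|\zeta_t\|\le2C_1\delta_0+3C_1\delta_0\sum_{j=1}^{\ell_t}2^{j/2}\le2C_1\Phi\,2^{\ell_t/2}.\tag{4}$$

*3. Bound the martingale.* Let $X_t=t\,\mathbf 1_{\mathcal E_t}\langle\zeta_t,w^*-z_{t-1}\rangle$. These are martingale differences. By (4),
$$|X_t|\le C_1TD\Phi^2/\delta,\qquad\mathbb E[X_t^2\mid\mathcal H_t]\le4C_1^2T^2D^2\Phi^2(J+1).$$
Put $\Lambda=\log(3/\tau)$. By Freedman's inequality, except with probability $\tau/3$,
$$\max_{t\le T}\sum_{i\le t}X_i\le C\Big(T^{3/2}D\Phi\sqrt{(J+1)\Lambda}+\frac{TD\Phi^2\Lambda}\delta\Big)\le\frac{CT^2\Delta}{\sqrt{C_2}}.$$
The last step uses $T\ge C_2(J+1)\Lambda\Phi^2/\delta^2$ and $\delta D\le\Delta$.

*4. Combine the bounds.* Suppose none of the three exceptional events occurs and steps $1,\dots,t$ are good. The choice of $T$ gives $\bar\beta D^2\le T^2\Delta/C_2^2$ and $D\sqrt{V/T}\le\Delta\sqrt{2/C_2}$. We bound the terms of (2) in turn.

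- The bias contributes at most $T^2C_1\delta D\le T^2\Delta/8$ to the inner products. The rest of that sum is $\sum_{i\le t}X_i$.
- We have $\lambda D^2/2=4\bar\beta D^2+\frac12T^2D\sqrt{V/T}$.
- By (3), (4) and $\delta\le\Phi$, we have $\sum_{i\le t}(\bar L+\|e_i\|)^2\le CTV$. The quadratic term is thus at most $CT^3V/\lambda\le CT^2D\sqrt{V/T}$.
- The rounding term is at most $2\bar\beta D^2/T+2T\bar LD\le2\bar\beta D^2+2T^2D\sqrt{V/T}$.

Hence $A_tE_t\le A_0E_0+T^2\Delta(1/8+C/\sqrt{C_2})$, where $C$ does not depend on $C_2$. Taking $C_2$ large proves (b). ∎

**Proof of Theorem 8.** Run Algorithm 1 with $(4\epsilon,C_0\Phi,\tau/2)$ in place of $(\epsilon,\Phi,\tau)$, and with $\xi=D/T^2$. Then $T\le CN\log(2N)\log(6/\tau)$. By (1) and the inequality $d\log x\le d\log d+x$,
$$\log|\mathcal C|\le C\big(d\log(2dN)+\log(1/\tau)\big).$$
Apply Lemma 5 at each net point with failure probability $\tau/(2|\mathcal C|)$. With probability at least $1-\tau/2$, the distribution $Q_w$ is $(4\epsilon,C_0\sigma,C_0\Phi)$-good for all $w\in\mathcal C$.

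For such data every step is good. Since $A_0=0$ and $A_T\ge T^2/2$, Proposition 15 gives $E_T\le\Delta$ and the stated costs. ∎

## C Analysis of Restarts

Each proof below uses one net of $\mathcal W$ for all stages. Its fineness $\xi$ is the smallest value required by Proposition 15 in any stage. The stage parameters are fixed in advance, so the net does not depend on the data, and $\log|\mathcal C|=\tilde O(d)$. We spend failure probability $\tau/2$ on Lemma 5 over this net and divide the rest among the stages.

**Proof of Theorem 11.** Let $D_k=2^{-k}D$ and $\Delta_k=\alpha D_k^2/8$. Stage $k\ge0$ starts from a point $u_k$ with $\|u_k-w^*\|\le D_k$. It runs Algorithm 1 on the part of $\mathcal W$ within distance $D_k$ of $u_k$, with diameter bound $2D_k$ and target $\Delta_k$. Its output $u_{k+1}$ has excess risk at most $\Delta_k$, so $\|u_{k+1}-w^*\|\le D_k/2$. We stop after the first stage with $\Delta_k\le\Delta$.

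Every stage has $\Delta_k\ge\Delta/4$. The accuracy condition of Proposition 15 has the form $\Delta_k\ge C\sigma D_k\sqrt\epsilon$, which is equivalent to $\Delta_k\ge8C^2\sigma^2\epsilon/\alpha$. It therefore holds by the lower bound on $\Delta$.

Stage $k$ costs $\tilde O(1+\sqrt{\bar\beta/\alpha}+(\bar L^2+\Phi^2)/(\alpha\Delta_k))$ evaluations, and there are logarithmically many stages. ∎

**Proof of Corollary 12.** The gradient of the unregularized loss has second moment matrix at most $\beta I$, so its mean has norm at most $\sqrt\beta$. Assumptions 2 and 3 hold with $\bar\beta=\alpha$, $\bar L=2\sqrt\beta$, $\sigma^2=\beta$ and $\Phi^2=\beta d$.

Also $\|w^*\|\le\sqrt\beta/\alpha$, so we may take $\mathcal W$ to be the ball of this radius. Projection onto an intersection of two balls takes time $O(d)$. Theorem 11 with $\Delta=C\beta\epsilon/\alpha$ uses $\tilde O(d/\epsilon)$ evaluations and gives $\|\hat w-w^*\|^2\le2\Delta/\alpha$. ∎

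**Proof of Theorem 13.** Take $f(w)=\frac12(Y-\langle w,X\rangle)^2$. Then $\bar f(w)-\bar f^*=\frac12\|w-w^*\|_\Sigma^2$, and Assumption 2 holds with $\bar\beta=\beta$ and $\bar L=0$. We have $\nabla f(w)=XX^\top(w-w^*)-rX$. For a unit vector $v$, Cauchy–Schwarz gives
$$\mathbb E\langle v,\nabla f(w)\rangle^2\le2\beta\big(H\|w-w^*\|_\Sigma^2+s^2\big)=:\sigma(w)^2 .$$
Let $\mathcal W$ be the ball of radius $3\rho_0/\sqrt\alpha$ about the origin. Apply Lemma 5 at each net point $w$ with its own parameters $\sigma(w)$ and $\sqrt d\,\sigma(w)$.

Start at the origin. Run stages with $\rho=\rho_0,\rho_0/2,\dots$ for as long as $\rho\ge Cs\sqrt{\kappa\epsilon}$. We show that a stage started at $w_0$ with $\|w_0-w^*\|_\Sigma\le\rho$ ends with error at most $\rho/2$.

*1. Choose the parameters.* Let $\mathcal W_0$ be the ball of radius $\rho/\sqrt\alpha$ about $w_0$. It contains $w^*$ and lies in $\mathcal W$. Set
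$$D=\frac{2\rho}{\sqrt\alpha},\qquad\Delta=\frac{\rho^2}{16},\qquad A_0=\frac{T^2}{16},\qquad\sigma_\rho^2=2\beta(9H\rho^2+s^2).$$
Use the goodness parameters $(4\epsilon,C_0\sigma_\rho,C_0\sqrt d\,\sigma_\rho)$. A step is then good whenever $\|x_t'-w^*\|_\Sigma\le3\rho$.

The accuracy condition of Proposition 15 asks that
$$\frac{\sigma_\rho^2\epsilon}{\alpha\rho^2}=18H\kappa\epsilon+\frac{2\kappa\epsilon s^2}{\rho^2}$$
be below a small constant. This holds by the hypothesis on $\epsilon$ and the stopping rule. It also shows that
$$T=\tilde O\Big(\sqrt\kappa+\frac{d\sigma_\rho^2}{\alpha\rho^2}\Big)=\tilde O(d/\epsilon),$$
where we use $H\ge1$ to get $\kappa\le1/\epsilon$.

*2. Show that every step is good.* Suppose steps $1,\dots,t-1$ are good. Proposition 15(b), or the starting condition if $t=1$, gives $E_{t-1}\le\rho^2/2+8\Delta=\rho^2$. Hence $\|y_{t-1}-w^*\|_\Sigma\le\sqrt2\rho$. Moreover,
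$$\|x_t'-y_{t-1}\|_\Sigma\le\sqrt\beta\Big(\frac{tD}{A_t}+\xi\Big)\le\frac{17\sqrt\beta D}{T}\le\rho,$$
because $T\ge4C_2\sqrt\beta D/\rho$ and we may assume $C_2\ge5$. So step $t$ is good.

*3. Conclude.* Since $A_T\ge T^2/2$, Proposition 15(b) gives $E_T\le E_0/8+\Delta\le\rho^2/8$. That is, $\|y_T-w^*\|_\Sigma\le\rho/2$. There are logarithmically many stages, and each gradient and projection takes time $O(d)$. ∎

## D Proof of Lemma 7

The design follows [11]: store the filters instead of the samples, and approximate a matrix power by a product of independent minibatch matrices. The trace-power potential is from [9, 11]. We compare the product with the power in a Schatten norm, which lets the batch size scale with $\Phi^2/\delta^2$.

Replace $\sigma$ by $\min\{\Phi,\delta/\sqrt\epsilon\}$, and then $\epsilon$ by $\delta^2/\sigma^2$. Neither parameter decreases, so goodness is preserved. We now have $\delta=\sigma\sqrt\epsilon$, $\sigma\le\Phi$ and $\epsilon\le1/100$. Set
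$$R=\frac{10\Phi}{\sqrt\epsilon},\qquad\nu=100\sigma^2,\qquad p=\lceil\log_2(2d)\rceil,\qquad K=\Big\lceil(2p+1)\log_2\frac{2R^2}\nu\Big\rceil,$$
$$k=\Big\lceil C\log\frac{dR}{\sigma\tau}\Big\rceil,\qquad q=\Big\lceil\frac{Cp^2kR^2}{\sigma^2}\Big\rceil,\qquad\Theta=\Big\{2^i\nu:0\le i\le\Big\lceil\log_2\frac{4R^2}\nu\Big\rceil\Big\}.$$
Note that $R^2/\sigma^2=100\Phi^2/\delta^2$.

Below, "with high probability" means that the failure probability, given the past, is at most $\operatorname{poly}(dR/\sigma)e^{-ck}$. There are $\operatorname{poly}(dR/\sigma)$ such events. They hold together with probability $1-\tau$ if the constant in $k$ is large.

**Center.** We use the following selection rule [16, 20]. Given $k$ independent copies of a random vector $Y$, return the copy around which the smallest ball containing more than half of the copies has least radius.

If $\Pr(\|Y-y\|\le a)\ge3/4$, the output is within $3a$ of $y$ with high probability. Indeed, by Hoeffding's inequality more than half of the copies lie within $a$ of $y$. The selected ball then has radius at most $2a$ and contains one of them.

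**Weighted covariance.** For a weight function $h:\mathbb R^d\to[0,1]$ and independent $x,x'\sim Q$, let
$$M(h)=\mathbb E\big[\tfrac12h(x)h(x')(x-x')(x-x')^\top\big].\tag{5}$$
This matrix is monotone in $h$. It equals $(\mathbb E_Qh)^2\operatorname{Cov}(Q_h)$, where $Q_h$ is $Q$ reweighted by $h$ and normalized. Hence, for any matrix $U$ and vector $m$,
$$\operatorname{tr}(UM(h)U^\top)\le\mathbb E_Q\big[h(x)\|Ux-m\|^2\big].\tag{6}$$

> **Algorithm 2: Filter** (every step uses fresh draws)
>
> 1. Let $x_0$ be the Center of $k$ draws. Set $h=h_0$, where $h_0(x)=\mathbf 1\{\|x-x_0\|\le R\}$.
> 2. Repeat $K$ times:
>    - (a) Draw a $k\times d$ matrix $\Gamma$ with independent $\mathcal N(0,1/k)$ entries. Let each of $\hat M_1,\dots,\hat M_p$ average $q$ independent copies of the matrix inside (5). Compute $Z=\Gamma\hat M_1\cdots\hat M_p$. If $Z=0$, go to the next round. Otherwise set $U=Z/\|Z\|_F$.
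>    - (b) Let $m$ be the Center of $k$ copies of $Ux$, and put $\phi(x)=\|Ux-m\|^2$.
>    - (c) For each $\theta\in\Theta$, let $\hat\psi(\theta)$ average $h\min\{\phi,\theta\}$ over $q$ draws. If some $\theta$ has $\hat\psi(\theta)\ge3\nu$, take the smallest one and replace $h$ by $h\cdot(1-\phi/\theta)_+$.
> 3. Return the Center of $k$ copies of $\sum_{i=1}^q h(x_i)x_i/\sum_{i=1}^q h(x_i)$, using $x_0$ when the denominator vanishes.

**Cost.** The function $h$ is stored as $x_0$ and at most $K$ triples $(U,m,\theta)$. It can be evaluated in time $O(Kkd)$. The product $Z$ is formed from left to right, one rank-one term at a time, so no $d\times d$ matrix is stored. The number of draws is $O(Kpq+kq)$. This proves the cost bounds.

Now suppose $Q=(1-\epsilon)G+\epsilon B$ is good around $\mu$.

*1. Initialization and scores.* By Markov's inequality, $Q(\|x-\mu\|>3\Phi)\le1/9+\epsilon\le1/4$. So $\|x_0-\mu\|\le9\Phi$ with high probability, and then $\mathbb E_Gh_0\ge1-\epsilon$.

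In each round $\|U\|_F=1$, so $\mathbb E_G\|U(x-\mu)\|^2\le\sigma^2$. The same argument gives $\|m-U\mu\|\le9\sigma$ with high probability. Consequently $\mathbb E_G\phi\le\nu$, and $\phi\le(R+18\Phi)^2\le4R^2$ wherever $h_0=1$.

*2. Effect of one update.* Let $h'$ be the weight after a round with $Z\ne0$, and put $\psi(\theta)=\mathbb E_Q[h\min\{\phi,\theta\}]$. Each $\theta\in\Theta$ is at most $8R^2$. By Bernstein's inequality, with high probability,
$$|\hat\psi(\theta)-\psi(\theta)|\le\tfrac12\max\{\psi(\theta),\nu\}\qquad\text{for all }\theta\in\Theta .$$
So $\hat\psi\ge3\nu$ implies $\psi\ge2\nu$, and $\hat\psi<3\nu$ implies $\psi<6\nu$. We claim that
$$\mathbb E_Q[h'\phi]\le12\nu,\qquad\mathbb E_G[h-h']\le\tfrac12\mathbb E_Q[h-h'].\tag{7}$$

If no threshold is chosen, then $h'=h$ and $\mathbb E_Q[h\phi]=\psi(\max\Theta)<6\nu$.

If $\theta$ is chosen, then $\theta>\nu$, because $\hat\psi(\nu)\le\nu$. Minimality gives $2\nu\le\psi(\theta)\le2\psi(\theta/2)\le12\nu$. The first claim follows from $(1-\phi/\theta)_+\phi\le\min\{\phi,\theta\}$. The second follows from $\mathbb E_Q[h-h']=\psi(\theta)/\theta\ge2\nu/\theta$ and $\mathbb E_G[h-h']\le\nu/\theta$.

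Sum the second inequality in (7) over the rounds. The total loss $\gamma=\mathbb E_G[h_0-h]$ satisfies $\gamma\le(\gamma+\epsilon)/2$. Hence, throughout the run,
$$\mathbb E_Gh\ge1-2\epsilon .\tag{8}$$

*3. Decrease of the potential.* Write $M=M(h)$, $M'=M(h')\preceq M$, and $A=\hat M_1\cdots\hat M_p$. Suppose $\|M\|\ge400\nu$. We show that $\operatorname{tr}M^{2p+1}$ at least halves.

The matrices inside (5) are positive semidefinite with norm at most $2R^2$. By the matrix Bernstein inequality, $\|\hat M_i-M\|\le\|M\|/(40p)$ for all $i$, with high probability. Since $d^{1/(2p)}\le2$, the Schatten norms satisfy $\|\hat M_i-M\|_{2p}\le\|M\|_{2p}/(20p)$. Expand the product and apply Hölder's inequality for Schatten norms to each term:
$$\|A-M^p\|_F\le\big((1+\tfrac1{20p})^p-1\big)\|M\|_{2p}^p\le0.1\|M^p\|_F.\tag{9}$$

The matrix $\Gamma$ is independent of $A$. For a fixed vector $u$, we have $\frac12\|u\|^2\le\|\Gamma u\|^2\le2\|u\|^2$ except with probability $2e^{-k/16}$. This has two consequences, each with high probability.

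- A union bound over the columns of $A$ gives $\|Z\|_F^2\le2\|A\|_F^2$.
- By Fubini's theorem and Markov's inequality, the pairs $(x,x')$ with $\|A(x-x')\|^2>2\|Z(x-x')\|^2$ have $Q\otimes Q$-measure at most $\sigma^2/R^2$.

Neither statement involves $h'$, so its dependence on $\Gamma$ is harmless. Split the expectation (5) along the exceptional pairs, and use (6) and (7):
$$\operatorname{tr}(AM'A^\top)\le2\operatorname{tr}(ZM'Z^\top)+2\sigma^2\|A\|_F^2\le24\nu\|Z\|_F^2+2\sigma^2\|A\|_F^2\le49\nu\|A\|_F^2 .$$
This also holds if $Z=0$. Together with (9) and $\|M\|\ge400\nu$, it gives
$$\|M^p(M')^{1/2}\|_F\le\big(7.7\sqrt\nu+0.1\|M\|^{1/2}\big)\|M^p\|_F\le\tfrac12\|M\|^{1/2}\|M^p\|_F .$$

If $v$ is a unit eigenvector of $M'$ with eigenvalue $\eta$, Jensen's inequality gives $v^\top M^{2p}v\ge(v^\top Mv)^{2p}\ge\eta^{2p}$. Therefore
$$\operatorname{tr}(M')^{2p+1}\le\operatorname{tr}(M'M^{2p})\le\tfrac14\|M\|\operatorname{tr}M^{2p}\le\tfrac14d^{1/(2p+1)}\operatorname{tr}M^{2p+1}\le\tfrac12\operatorname{tr}M^{2p+1}.$$

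The potential starts at no more than $(2R^2)^{2p+1}$. If it halves in all $K$ rounds, the final matrix has norm at most $\nu$. Otherwise $\|M\|<400\nu$ in some round, and monotonicity preserves this. In either case, the final weight satisfies $\|M(h)\|\le400\nu$.

*4. The final estimate.* By (8), $\mathbb E_Qh\ge1-3\epsilon$, so $\operatorname{Cov}(Q_h)\preceq C\sigma^2I$. Write $Q_h=(1-\pi)G_h+\pi B_h$, where $\pi\le2\epsilon$. Let $\mu_h$ and $\mu_G$ be the means of $Q_h$ and $G_h$.

By (8) and Cauchy–Schwarz,
$$\|\mu_G-\mu\|\le\frac{\sigma\sqrt\epsilon+\sigma\sqrt{2\epsilon}}{1-2\epsilon}\le3\delta .$$
The law of total covariance gives
$$\|\mu_h-\mu_G\|^2\le\frac\pi{1-\pi}\|\operatorname{Cov}(Q_h)\|\le C\delta^2 .$$

It remains to bound the sampling error in the last step. We have
$$\mathbb E_Q[h\|x-\mu_h\|^2]\le\mathbb E_Q[h\|x-\mu\|^2]\le\Phi^2+\epsilon(2R)^2=401\Phi^2 .$$
The sum $\sum_{i=1}^q h(x_i)(x_i-\mu_h)$ has independent mean-zero terms. Its norm is therefore at most $3\Phi\sqrt{401q}$ with probability at least $8/9$. By Markov's inequality, $\sum_{i=1}^q h(x_i)\ge q/2$ with probability at least $1-6\epsilon$.

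So each ratio in the last step is within $C\Phi/\sqrt q\le C\delta$ of $\mu_h$ with probability at least $3/4$. Their Center is within $C_1\delta$ of $\mu$ with high probability. ∎
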